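\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\cost}{\operatorname{cost}}
\newcommand{\pf}{\noindent{\sc Proof:} }
\newcommand{\eop}{\hfill$\Box$\medskip}

\title{How many Markov chains must an intermittent forecaster give up?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morvai and Weiss proved that a scheme which forecasts all stationary and ergodic binary time series consistently along stopping times has to pause infinitely often on some Markov chain. We ask on how many, measuring the chains of order $k$ by Lebesgue measure on their transition probabilities. We show that the volume of the exceptional chains can be kept below $e^{-a_k}$ for every $k$ if and only if $a_k=O(k)$. Thus it can decay at any exponential rate, but no faster. If consistency is required only for Markov chains and for processes of entropy greater than $\alpha$, the condition becomes $\limsup a_k^{1/k}\le 2^\alpha$. For processes with almost surely continuous conditional probability it becomes $a_k=o(2^k)$, and for finitarily Markovian processes it is enough to give up a null set. The same thresholds govern tests for the Markov property.
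\end{abstract}

\section{Introduction and Statement of Results}

The study of universal pointwise forecasting goes back to a question of Cover \cite{Cover75}. Let $\{X_n\}_{n=-\infty}^{\infty}$ be a stationary and ergodic binary time series with unknown law $Q$, and write $X_m^n=(X_m,\dots,X_n)$.

\bigskip\noindent
{\bf Problem 1}

{\it Can $Q(X_{n+1}=1|X_0^n)$ be estimated from $X_0^n$, with an error that tends to zero almost surely whatever $Q$ may be?}

\bigskip\noindent
Bailey \cite{Bailey} and B.~Ryabko \cite{BRyabko} proved that it cannot. The answer changes if the forecaster may pause. A {\it scheme} consists of strictly increasing stopping times $\lambda_n$ and estimators $h_n(X_0^{\lambda_n})$. It is {\it consistent} for $Q$ if, almost surely, all the $\lambda_n$ are finite and
$$
\lim_{n\to\infty}\left|h_n(X_0^{\lambda_n})-Q(X_{\lambda_n+1}=1|X_0^{\lambda_n})\right|=0 .
$$
Morvai \cite{Morvai} found a scheme which is consistent for every ergodic $Q$.

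Say that a scheme {\it settles} on $Q$ if almost surely $\lambda_{n+1}=\lambda_n+1$ for all large $n$. A forecaster who knows that $Q$ is a Markov chain of some finite order need never pause. Nevertheless, Morvai and Weiss \cite{MWlim} proved that no universally consistent scheme settles on all Markov chains. Their theorem needs consistency only for the first of the following two classes, and their counterexample belongs to the second, smaller one.

\bigskip\noindent
{\sc Definition} Put $g_Q=Q(X_1=1|X_{-\infty}^0)$. The conditional probability is {\it almost surely continuous} if the restriction of $g_Q$ to some set of pasts of probability one is continuous in the product topology. The process is {\it finitarily Markovian} if almost every past ends in a word $v$ such that $g_Q$ is almost surely constant on the pasts ending in $v$.

\bigskip
The chains used in \cite{MWlim} have transition probabilities $0$, $1/2$ and $1$ only. They form a countable set, and the argument says nothing about a typical chain. For $k\ge1$ let $\Theta_k=(0,1)^{\{0,1\}^k}$, with Lebesgue measure $\vol$. For $\theta\in\Theta_k$ let $P_\theta$ be the stationary Markov chain in which a word $u$ of length $k$ is followed by $1$ with probability $\theta(u)$.

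\bigskip\noindent
{\bf Problem 2}

{\it Is there a universally consistent scheme which settles on $P_\theta$ for almost every $\theta\in\Theta_k$, for every $k$? If not, how small can the exceptional sets be?}

\bigskip\noindent
Giving up a null set of parameters can make an impossible decision problem solvable, as in Cover's test for the rationality of a mean \cite{Cover73}. For the present problem, the order estimator of \cite{MWorder} lets one settle on all chains up to a prescribed order, but this gives nothing for the higher orders. We know of no earlier work on the size of the exceptional sets, and our aim is to determine it.

\bigskip\noindent
{\sc Definition} Let $\mathcal C$ be a class of ergodic processes containing all ergodic Markov chains. A sequence $\{a_k\}_{k\ge1}$ of nonnegative real numbers is {\it attainable} for $\mathcal C$ if some scheme is consistent for every member of $\mathcal C$ and satisfies
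\begin{equation}\label{att}
\vol\{\theta\in\Theta_k:\ \mbox{the scheme does not settle on }P_\theta\}\le e^{-a_k}
\quad\mbox{for all }k .
\end{equation}

\begin{theorem}\label{T1}
The sequence $\{a_k\}$ is attainable for the class of all stationary and ergodic binary time series if and only if $a_k=O(k)$.
\end{theorem}

So the first question in Problem 2 has a negative answer, although for every $C$ one universal scheme settles on all but a fraction $e^{-Ck}$ of the chains of each order $k$. Since $\Theta_k$ has dimension $2^k$, one might have expected much smaller volumes. The next theorem shows that the obstacle lies in the processes of entropy zero. Entropy rates $H(Q)$ are measured in bits.

\begin{theorem}\label{T2}
Let $0\le\alpha<1$, and let $\mathcal C$ consist of the ergodic Markov chains and the ergodic processes with $H(Q)>\alpha$. The sequence $\{a_k\}$ is attainable for $\mathcal C$ if and only if $\limsup_{k\to\infty}a_k^{1/k}\le2^\alpha$.
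\end{theorem}

Both classes of the first definition obey the impossibility theorem of \cite{MWlim}, but Problem 2 separates them.

\begin{theorem}\label{T3}
The sequence $\{a_k\}$ is attainable for the class of ergodic processes with almost surely continuous conditional probability if and only if $a_k=o(2^k)$.
\end{theorem}

\begin{theorem}\label{T4}
There is a scheme which is consistent for all ergodic finitarily Markovian processes and settles on $P_\theta$ for almost every $\theta\in\Theta_k$, for every $k$.
\end{theorem}

\noindent
{\bf Remark 1:} The necessity proofs give a little more. Suppose that a scheme is consistent for Markov chains and satisfies (\ref{att}) with a sequence excluded by Theorem \ref{T1}, \ref{T2} or \ref{T3}. Then for some process in the corresponding class its error exceeds $1/4$ infinitely often, with probability one. In particular Theorem~\ref{T3} contains the theorem of \cite{MWlim}.

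\bigskip\noindent
{\bf Remark 2:} A {\it test} for $\mathcal C$ is a sequence of functions of $X_0^n$ with values YES and NO which, for every non-Markov member of $\mathcal C$, almost surely says NO eventually. It {\it recognizes} a chain if for this chain it almost surely says YES eventually. No test for the class of all ergodic processes recognizes all Markov chains (Bailey \cite{Bailey}, Morvai and Weiss \cite{MWclass}; see also D.~Ryabko \cite{DRyabko}). All four theorems remain true with tests in place of schemes and ``recognizes'' in place of ``settles on''. Indeed, our positive results are proved by constructing tests, and Lemma~\ref{Lscheme} turns any test into a scheme.

\bigskip
The idea behind Theorem~\ref{T1} is that a random chain of high order looks like a fair coin unless it is trapped. Trapping it near a given periodic orbit takes a set of parameters which is only exponentially small, and periodic orbits approximate every process. Conversely, after discarding volume $e^{-Ck}$ only finitely many periodic orbits can act as traps.

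For uniformly distributed $\theta$, the chain $P_\theta$ is a random walk in a Dirichlet environment on the de Bruijn graph. The importance of finite traps in such environments is well known, see Sabot and Tournier \cite{ST}. The use of concentration inequalities for paths of small weight in Lemma~\ref{Lfair} is in the spirit of Bordenave, Caputo and Salez \cite{BCS}. Our counterexamples are limits of Markov chains, as are those of \cite{MWlim} and \cite{MWclass}. The tests in Section 4 adapt the test for memory words in \cite{MWmem}.

\section{Proof of Theorem~\ref{T1}}

Let $\mathcal S$ be the compact metrizable space of stationary laws, with the topology of convergence of the probabilities $Q(v)$ of all words $v$. Write $Q(1|v)=Q(v1)/Q(v)$. The entropy rate is upper semicontinuous on $\mathcal S$. Besides Morvai's scheme we use three known results.
\begin{itemize}
\item There are estimators $\chi_n(X_0^n)$ such that for every ergodic $Q$, almost surely, $\chi_n$ eventually equals the order of $Q$ if $Q$ is Markov, and $\chi_n\to\infty$ otherwise \cite{MWorder}.
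\item There are estimators $\hat H_n(X_0^n)$ which converge almost surely to $H(Q)$ for every ergodic $Q$ \cite{Bailey,OW}.
\item The ergodic laws form a $G_\delta$ subset of $\mathcal S$, and the laws carried by a single periodic orbit are dense in $\mathcal S$ \cite{Par}.
\end{itemize}

For a chain of order $k$ we call the words of length $k$ {\it states}. A {\it path} of length $t$ is a state $u$ followed by a word $x$ of length $t$, and its {\it weight} $P_\theta(x|u)$ is the product of its $t$ transition probabilities. The path is {\it simple} if its $t$ letters are emitted from distinct states. Under $\vol$, the weight of a simple path is a product of $t$ independent uniform variables.

We begin with six lemmas, stated so that they can be used again in the later sections. The first two serve to construct schemes.

\begin{lemma}\label{Lscheme}
Given a test for $\mathcal C$ and an integer $k_0$, there is a test for $\mathcal C$ which recognizes in addition all ergodic chains of order at most $k_0$. Given a test for $\mathcal C$, there is a scheme, consistent for $\mathcal C$, which settles on every chain that the test recognizes.
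\end{lemma}

\pf For the first statement, change the answer to YES whenever $\chi_n\le k_0$. For the second, run Morvai's scheme in the background, and forecast or pause as it does whenever the answer is NO. When the answer is YES, forecast the relative frequency of ones after the earlier occurrences of $X_{n-\chi_n+1}^n$, or $1/2$ if there are none. For a non-Markov member of $\mathcal C$ we eventually follow Morvai's scheme. For a Markov chain both kinds of forecast are consistent, the relative frequencies by the ergodic theorem. \eop

Consequently, in the sufficiency proofs the volume bound has to be checked only for large $k$.

Let $G_k\subseteq\Theta_k$ be Borel sets. Call $Q$ a {\it limit} of $\{G_k\}$ if there are $k_i\to\infty$ and $\theta_i\in G_{k_i}$ with $P_{\theta_i}\to Q$ and $H(P_{\theta_i})\to H(Q)$.

\begin{lemma}\label{Ltest}
If every limit of $\{G_k\}$ which belongs to $\mathcal C$ is Markov, then some test for $\mathcal C$ recognizes $P_\theta$ for almost every $\theta\in G_k$, for every $k$.
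\end{lemma}

\pf At time $n$ put $k=\chi_n$. Say YES if $k\ge1$ and there is a $\theta\in G_k$ such that $|H(P_\theta)-\hat H_n|<1/k$ and every word $v$ of length at most $k$ has relative frequency in $X_0^n$ within $1/k$ of $P_\theta(v)$. Almost every $\theta\in G_k$ gives a chain of order exactly $k$, and such a chain is recognized. If $Q\in\mathcal C$ is not Markov, then almost surely $\chi_n\to\infty$, $\hat H_n\to H(Q)$ and all frequencies converge to their probabilities. Infinitely many answers YES would then make $Q$ a limit of $\{G_k\}$. \eop

The next three lemmas serve to defeat a given scheme. Say that the scheme {\it serves} $P_\theta$ if it is consistent for $P_\theta$ and settles on it.

Let $\mathcal E_j$ be the set of $Q\in\mathcal S$ under which, with probability greater than $1-1/j$, the scheme makes a forecast with error greater than $1/4$ at some time $n\ge j$. This set is open. Indeed, membership is witnessed by finitely many words of positive probability, none a prefix of another, at which such an error is made and whose total probability exceeds $1-1/j$. These strict inequalities persist under small changes of $Q$.

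Write the set of ergodic laws as $\bigcap_j\mathcal O_j$ with $\mathcal O_j$ open, and put $\mathcal U_j=\mathcal E_j\cap\mathcal O_j$. Every $Q\in\bigcap_j\mathcal U_j$ is ergodic, and under it the error almost surely exceeds $1/4$ infinitely often.

\begin{lemma}\label{Lplant}
Suppose that the scheme serves $P=P_\theta$, where $\theta\in\Theta_k$. Let $v\in\{0,1\}^k$ and $y\in(0,1)$ satisfy $|y-\theta(v)|>1/3$. For $m>k$ regard $P$ as a chain of order $m$, and let $P^{(m)}$ be the stationary chain obtained by changing the transition probability at the single state $w=0^{m-k}v$ to $y$. Then $P^{(m)}\to P$ and $H(P^{(m)})\to H(P)$. For each $j$ we have $P^{(m)}\in\mathcal U_j$ for all large $m$.
\end{lemma}

\pf Choose $\kappa>0$ so that $y$ and all values of $\theta$ lie in $[\kappa,1-\kappa]$. Put
$$
\tau=\min\{n\ge m-1:\ X_{n-m+1}^n=w\},
$$
which is almost surely finite under both laws. Let $X$ have law $P^{(m)}$. Let $Y$ equal $X$ up to time $-m$ and evolve according to $\theta$ afterwards. Using the same uniform random variables for both, we can make $X$ and $Y$ agree up to and including the first time $n\ge-m$ at which an occurrence of $w$ ends. This time is $\tau$, except with probability at most $2m(1-\kappa)^m$.

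The chain $\theta$ is irreducible and aperiodic on a fixed finite state space. Hence the law of $Y_0^\infty$ tends to $P$ in total variation as $m\to\infty$. It follows that the laws of $X_0^\tau$ under $P^{(m)}$ and $P$ differ by $o(1)$ in total variation. In particular $P^{(m)}\to P$. If $\phi$ denotes the binary entropy function, then $H(P^{(m)})$ differs from $\sum_{|u|=k}P^{(m)}(u)\phi(\theta(u))$ by at most $P^{(m)}(w)$, so the entropies converge too.

Since $P$ is served and $\tau\ge m-1$, with $P$-probability tending to one a forecast is made at time $\tau$ and lies within $1/12$ of $\theta(v)$. This event is determined by $X_0^\tau$, so its $P^{(m)}$-probability also tends to one. Under $P^{(m)}$ the correct value at time $\tau$ is $y$, and the error exceeds $1/4$. Finally, $P^{(m)}$ is ergodic and so lies in $\mathcal O_j$. \eop

\begin{lemma}\label{Ldiag}
Let $I$ be an open interval, and let $\mathcal D$ be the set of chains $P_\theta$, of all orders, with entropy in $I$. If $\mathcal D$ is nonempty and its served members are dense in it, then there is a $Q\in\bigcap_j\mathcal U_j$ with $H(Q)\ge\inf I$.
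\end{lemma}

\pf Put $V_0=\mathcal S$. Suppose that $V_{j-1}$ is open and meets $\mathcal D$. Choose a served chain in $V_{j-1}\cap\mathcal D$. Lemma~\ref{Lplant}, with any $v$ and with $y=1/8$ or $y=7/8$, gives a chain $Q_j\in V_{j-1}\cap\mathcal U_j\cap\mathcal D$. Let $V_j$ be an open neighbourhood of $Q_j$ whose closure lies in $V_{j-1}\cap\mathcal U_j$. Any limit point $Q$ of $\{Q_j\}$ lies in every $\mathcal U_j$, and $H(Q)\ge\inf I$ by upper semicontinuity. \eop

\begin{lemma}\label{Ltrap}
Let $R$ be an ergodic Markov chain, possibly with forbidden transitions, and let $N_k$ be the number of words of length $k$ with positive $R$-probability. For large $k$ there are sets $F_k\subseteq\Theta_k$ with
$$
\vol(F_k)\ge\tfrac12\,100^{-kN_k}
$$
such that $P_\theta\to R$ and $H(P_\theta)\to H(R)$ whenever $\theta\in F_k$ and $k\to\infty$.
\end{lemma}

\pf Let $r\ge1$ bound the order of $R$, let $k\ge r$, and let $W_k$ be the set of these $N_k$ words. From each state outside $W_k$ fix a shortest path into $W_k$. It is simple, has length at most $k$, and emits its letters from states outside $W_k$. Define $F_k$ by two requirements: $|\theta(u)-R(1|u)|\le100^{-k}$ for all $u\in W_k$, and each of the fixed paths has weight at least $64^{-k}$.

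The first requirement has volume at least $100^{-kN_k}$. The weight $\Pi$ of a fixed path satisfies $\int\Pi^{-1/2}\,d\theta\le2^k$, so $\vol\{\Pi<64^{-k}\}\le4^{-k}$. Thus the second requirement has volume at least $1-2^{-k}\ge1/2$. The two involve disjoint sets of coordinates, and the volume bound follows.

Let $\theta\in F_k$. A given step leaves $W_k$ with probability at most $100^{-k}$. By stationarity the same bound holds for entering $W_k$. Considering entrances in $k$ consecutive steps, we get
$$
64^{-k}P_\theta(X_{-k+1}^0\notin W_k)\le k\,100^{-k}.
$$
So the state lies in $W_k$ with probability tending to one. Every limit point of the $P_\theta$ is therefore a stationary chain on $W_r$ with the transition probabilities of $R$, and by irreducibility it equals $R$. Moreover
$$
H(P_\theta)=\sum_{v\in W_r}P_\theta(v)\phi(R(1|v))+o(1),
$$
which tends to $H(R)$. \eop

The last lemma compares a random chain with the fair coin. Let $1\le t<k$. Call a state $u=u_1\dots u_k$ {\it $t$-repetitive} if for some $1\le p\le t$ we have $u_j=u_{j-p}$ for all $t<j\le k$.

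If $u$ is not $t$-repetitive, then no state can be reached from $u$ both in $s$ and in $s'$ steps with $0\le s<s'\le t$. Such a state would begin both with $u_{s+1}\dots u_k$ and with $u_{s'+1}\dots u_k$, and we could take $p=s'-s$. In particular all paths of length $t$ from such a $u$ are simple. For $\eta>0$ put
$$
b_\theta(t,\eta)=P_\theta\left(X_{-k+1}^0\mbox{ is $t$-repetitive, or }P_\theta(X_1^t|X_{-k+1}^0)>\eta\right).
$$

\begin{lemma}\label{Lfair}
For all $\theta\in\Theta_k$ outside a set of volume at most $4^{k+1}e^{-2/(k\eta)}$,
\begin{equation}\label{fair}
\left|P_\theta(v1)-\tfrac12P_\theta(v)\right|\le k^{-1/2}+b_\theta(t,\eta)
\quad\mbox{for all words $v$ with }|v|\le k .
\end{equation}
\end{lemma}

\pf Let $w(u,x)$ denote the last $k$ letters of $ux$. By stationarity,
\begin{equation}\label{sum}
P_\theta(v1)-\tfrac12P_\theta(v)
=\sum_{|u|=k}P_\theta(u)\sum_xP_\theta(x|u)\left(\theta(w(u,x))-\tfrac12\right),
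\end{equation}
where $x$ runs over the words of length $t$ for which $w(u,x)$ ends in $v$. For a state $u$ which is not $t$-repetitive, let $S(u,v)$ be the part of the inner sum in which $P_\theta(x|u)\le\eta$.

Condition on the coordinates of $\theta$ at the states reachable from $u$ in fewer than $t$ steps. This fixes all the weights $P_\theta(x|u)$. The states $w(u,x)$ are distinct and are not among those conditioned on, so their coordinates remain independent and uniform. The squares of the weights in $S(u,v)$ add up to at most $\eta$. By Hoeffding's inequality,
$$
\vol\{|S(u,v)|>k^{-1/2}\}\le2e^{-2/(k\eta)} .
$$
Take the union over the fewer than $2\cdot4^k$ pairs $(u,v)$. The terms of (\ref{sum}) which occur in no $S(u,v)$ contribute at most $b_\theta(t,\eta)$. \eop

\noindent
{\bf Necessity.} Suppose that a universally consistent scheme satisfies (\ref{att}) with $\sup_ka_k/k=\infty$. Let $R$ be carried by a periodic orbit of period $p$. In Lemma~\ref{Ltrap} we have $N_k\le p$, so $\vol(F_k)>e^{-a_k}$ for infinitely many $k$. For these $k$ the set $F_k$ contains the parameter of a served chain. Thus $R$ is in the closure of the served chains, which are therefore dense in $\mathcal S$. Lemma~\ref{Ldiag} with $I=\mathbb R$ gives an ergodic process for which the scheme is not consistent, a contradiction.

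\bigskip\noindent
{\bf Sufficiency.} Let $a_k\le Ck$. Put $t=\lceil k/\sqrt{\ln k}\,\rceil$ and $d=\lfloor k/2\rfloor$, with $k$ so large that $2t+d\le k$.

A word $z$ is {\it primitive} if it is not a power of a shorter word. If $z$ is primitive and $|z|\le t$, the windows of length $k$ in $\dots zzz\dots$ form a cycle of $|z|$ distinct states. Let $\rho_z$ be the weight of one turn round this cycle. For constants $\gamma>0$ and $p_0$, let $G_k$ be the set of $\theta$ satisfying the following conditions.
\begin{itemize}
\item[I.] Inequality (\ref{fair}) holds with $\eta=k^{-3}$.
\item[II.] Every simple path of length $t$ has weight at most $k^{-3}$.
\item[III.] Every simple path of length $d$ has weight at most $e^{-\gamma d}$.
\item[IV.] $\rho_z\le1-e^{-\gamma d/2}$ for every primitive $z$ with $p_0<|z|\le t$.
\end{itemize}
A product of $n$ independent uniform variables exceeds $e^{-s}$ with probability at most $s^n/n!\le(es/n)^n$. It exceeds $1-\epsilon$ with probability at most $\epsilon^n$. Hence the four conditions fail on sets of volume at most
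$$
4^{k+1}e^{-2k^2},\qquad
4^k\left(\frac{3e\ln k}{t}\right)^t,\qquad
4^k(e\gamma)^d,\qquad
\sum_{p>p_0}\left(2e^{-\gamma d/2}\right)^p ,
$$
respectively. The second bound is $\exp(-(1+o(1))k\sqrt{\ln k})$. Choosing first $\gamma$ small and then $p_0$ large, we obtain $\vol(\Theta_k\setminus G_k)\le e^{-Ck}$ for large $k$. By Lemmas \ref{Lscheme} and \ref{Ltest} it remains to show that every ergodic limit of $\{G_k\}$ is Markov.

Let $A_z$ be the event that the last $k-t$ letters of $X_{-\infty}^0$ form a suffix of $\dots zzz$. If $X_{-k+1}^0$ is $t$-repetitive, then $A_z$ occurs for some primitive $z$ with $|z|\le t$. If it is not, condition II applies to all paths of length $t$ from it. So for $\theta\in G_k$,
\begin{equation}\label{bz}
b_\theta(t,k^{-3})\le\sum_{z\ {\rm primitive},\ |z|\le t}P_\theta(A_z).
\end{equation}

Fix a primitive $z$ with $p_0<p=|z|\le t$. Let $l$ be the length of the longest common suffix of $X_{-\infty}^0$ and $\dots zzz$. It is almost surely finite, and $A_z=\{l\ge k-t\}$. A given value of $l$ specifies a word $X_{-l}^0=y_0y_1\dots y_l$ in which $y_1\dots y_l$ has period $p$ and $y_0\ne y_p$.

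Whatever precedes this word, the letters $y_{p+1},\dots,y_{p+d}$ are emitted from distinct states. To see this, let $p\le i<i'<p+d$. The state reached after $y_i$ ends in $y_0\dots y_i$, which does not have period $p$. The last $i+1$ letters of the state reached after $y_{i'}$ do have period $p$.

By III these $d$ letters contribute a factor at most $e^{-\gamma d}$ to the probability of the word. If $l>k$, the later letters $y_{k+1},\dots,y_l$ are emitted along the cycle of $z$. Using IV, we get
$$
P_\theta(A_z)\le e^{-\gamma d}\sum_{l\ge k-t}\rho_z^{\lfloor(l-k)^+/p\rfloor}
=e^{-\gamma d}\left(t+\frac{p}{1-\rho_z}\right)\le2k\,e^{-\gamma d/2}.
$$
There are fewer than $2^{t+1}$ words $z$, and $t=o(k)$. Hence the sum of the terms of (\ref{bz}) with $|z|>p_0$ tends to zero, uniformly on $G_k$.

Now let $P_{\theta_i}\to Q$ with $\theta_i\in G_{k_i}$, $k_i\to\infty$ and $Q$ ergodic. If $Q$ is carried by a periodic orbit, it is Markov. Otherwise it gives probability zero to each periodic past. For fixed $z$ and $L$, the quantity $\limsup_iP_{\theta_i}(A_z)$ is at most the $Q$-probability of the last $L$ letters of $\dots zzz$, and this tends to zero as $L\to\infty$. So the finitely many remaining terms of (\ref{bz}) vanish as well. By (\ref{fair}), $Q(v1)=Q(v)/2$ for all $v$, that is, $Q$ is the fair coin. This proves Theorem~\ref{T1}.

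\section{Proof of Theorem~\ref{T2}}

{\bf Necessity.} Suppose that a scheme consistent for $\mathcal C$ satisfies (\ref{att}) with $\limsup a_k^{1/k}>2^\alpha$. Choose $\alpha<\alpha_1<\alpha_2<1$ with $2^{\alpha_2}<\limsup a_k^{1/k}$. We verify the hypothesis of Lemma~\ref{Ldiag} for $I=(\alpha_1,\alpha_2)$. The lemma then gives a member of $\mathcal C$ for which the scheme is not consistent.

The set $\mathcal D$ contains a biased coin. Let $P\in\mathcal D$ and let $V$ be a neighbourhood of $P$. By upper semicontinuity we may assume that $H<\alpha_2$ on $V$ and that
$$
V=\{Q:\ |Q(v)-P(v)|<2\delta\mbox{ for all }v\in\{0,1\}^L\}.
$$
We use a standard approximation by a subshift of finite type (cf.\ \cite{EKW}). Let $\Sigma$ consist of the sequences such that, in every window of length $M$, all words of length $L$ have relative frequency within $\delta$ of their $P$-probability. Every stationary law on $\Sigma$ lies in $V$.

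By the ergodic theorem and the Shannon--McMillan theorem, for large $\ell$ there are more than $2^{\alpha_1\ell}$ words of length $\ell$ in which these frequencies are within $\delta/2$ of the $P$-probabilities. If $\ell/L$ and $M/\ell$ are large enough, all concatenations of such words belong to $\Sigma$. So $\Sigma$ has topological entropy greater than $\alpha_1$.

Take an irreducible component of $\Sigma$ with the same entropy, and let $R$ be its measure of maximal entropy. By Parry's theorem \cite{Parry}, $R$ is an ergodic Markov chain with $H(R)=\lim k^{-1}\log_2N_k>\alpha_1$. Since $R\in V$, also $H(R)<\alpha_2$. Thus $N_k\le2^{\alpha_2k}$ for large $k$, and in Lemma~\ref{Ltrap} we have $\vol(F_k)>e^{-a_k}$ for infinitely many $k$. This gives served chains in $V$ with entropy in $I$, as required.

\bigskip\noindent
{\bf Sufficiency.} Put $\eta_k=1/(k(a_k+2k))$. By assumption $\eta_k\ge2^{-(\alpha+o(1))k}$. Let $G_k$ be the set of $\theta$ for which (\ref{fair}) holds with $\eta=\eta_k$ and every $1\le t<k$. By Lemma~\ref{Lfair},
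$$
\vol(\Theta_k\setminus G_k)\le k4^{k+1}e^{-2a_k-4k}\le e^{-a_k}.
$$
Let $Q$ be an ergodic limit of $\{G_k\}$ with $H=H(Q)>\alpha$. Write $P_i=P_{\theta_i}$ for the approximating chains and $E_i$ for their expectations. By Lemmas \ref{Lscheme} and \ref{Ltest} it suffices to show that $Q$ is the fair coin.

We first prove that for any integers $t_i\to\infty$,
\begin{equation}\label{aep}
E_i|Z_i-H|\to0,\qquad\mbox{where }Z_i=-\frac1{t_i}\log_2P_i(X_1^{t_i}|X_{-\infty}^0).
\end{equation}
Given $\delta>0$, choose strictly positive transition probabilities $q$ of some order $r$ such that $f=-\log_2q(X_1|X_{-r+1}^0)$ has $E_Qf\le H+\delta$. A small perturbation of the conditional probabilities of $Q$ of a high order will do. Let $\bar f_t$ be the average of the first $t$ shifts of $f$. Then $Z_i-\bar f_{t_i}=t_i^{-1}\log_2\Lambda_i$, where
$$
\Lambda_i=\frac{\prod_{n=1}^{t_i}q(X_n|X_{n-r}^{n-1})}{P_i(X_1^{t_i}|X_{-\infty}^0)},\qquad E_i\Lambda_i=1 .
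$$
Since $\log_2x\le x$, we have $E_i(Z_i-\bar f_{t_i})^+\le1/t_i$. The function $f$ is bounded and depends on finitely many coordinates. Cutting the average into blocks of a fixed length $L$ therefore gives
$$
\limsup_{i\to\infty}E_i|\bar f_{t_i}-E_Qf|\le E_Q|\bar f_L-E_Qf| .
$$
The right side tends to zero as $L\to\infty$, by the ergodic theorem. Hence $\limsup E_i(Z_i-H)^+\le\delta$ for every $\delta$. Together with $E_iZ_i=H(P_i)\to H$, this proves (\ref{aep}).

Choose $0<\beta<1$ with $\beta H>\alpha$, and put $t_i=\lfloor\beta k_i\rfloor$ and $m_i=k_i-t_i$. By (\ref{aep}), the probability that $P_i(X_1^{t_i}|X_{-k_i+1}^0)>\eta_{k_i}$ tends to zero.

Given $X_{-\infty}^{-m_i}$, at most $t_i$ values of $X_{-m_i+1}^0$ make the state at time $0$ a $t_i$-repetitive one, namely one value for each $p$. So the probability of such a state is at most
$$
P_i\left(P_i(X_{-m_i+1}^0|X_{-\infty}^{-m_i})>2^{-m_iH/2}\right)+t_i2^{-m_iH/2}.
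$$
This tends to zero by stationarity and (\ref{aep}), applied with $m_i$ in place of $t_i$. Thus $b_{\theta_i}(t_i,\eta_{k_i})\to0$, and (\ref{fair}) shows that $Q$ is the fair coin. This proves Theorem~\ref{T2}.

\section{Proof of Theorems~\ref{T3} and~\ref{T4}}

Call a word $u$ {\it frequent} at time $n$ if $|u|\le\log_2n$ and $u$ occurs at least $\sqrt n$ times in $X_0^{n-1}$. Let $\hat q_n(u)$ be the proportion of these occurrences which are followed by $1$.

Suppose that $Q$ is ergodic, $v$ is a word, and $J$ is a closed interval such that $g_Q\in J$ almost surely on the pasts ending in $v$. Then almost surely, for all large $n$,
\begin{equation}\label{flat}
\operatorname{dist}(\hat q_n(u),J)\le n^{-1/5}
\quad\mbox{for every frequent $u$ ending in }v .
\end{equation}
Indeed, let $u$ end in $v$, with $Q(u)>0$, and let $\sigma_1<\sigma_2<\dots$ be the times at which its occurrences in $X_0^\infty$ end. The numbers $Q(1|X_0^{\sigma_i})$ lie in $J$, and $X_{\sigma_i+1}-Q(1|X_0^{\sigma_i})$ is a martingale difference sequence bounded by one. By Azuma's inequality, the average of its first $N\ge\sqrt n$ terms exceeds $n^{-1/5}$ in absolute value with probability at most $2\exp(-n^{1/10}/2)$. At time $n$ there are at most $2n$ words $u$ and $n$ values of $N$ to consider. The Borel--Cantelli lemma gives (\ref{flat}).

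\bigskip\noindent
{\bf Proof of Theorem~\ref{T4}.} At time $n$ put $k=\chi_n$. Say YES if $k\ge1$ and, for every word $u$ of length $k-1$, both $0u$ and $1u$ are frequent and
$$
|\hat q_n(0u)-\hat q_n(1u)|>2n^{-1/5}.
$$
This recognizes $P_\theta$ whenever $\theta(0u)\ne\theta(1u)$ for all $u$, which is true for almost every $\theta$. If $Q$ is finitarily Markovian, (\ref{flat}) holds for some $v$ with $J$ a single point. If in addition $Q$ is not Markov, then eventually $\chi_n>|v|$ and the answer is NO. Lemma~\ref{Lscheme} now gives Theorem~\ref{T4}.

\bigskip\noindent
{\bf Sufficiency in Theorem~\ref{T3}.} Let $a_k=o(2^k)$. For each fixed $\ell$,
\begin{equation}\label{ell}
2^{\ell+1}(3/4)^{2^{k-\ell}}\le e^{-a_k}
\end{equation}
for all large $k$. Hence there are integers $\ell_k\le k$ tending to infinity such that (\ref{ell}) holds with $\ell=\ell_k$ for all large $k$.

At time $n$ put $k=\chi_n$. Say YES if $k\ge1$ and every word of length $\ell_k$ is a suffix of two frequent words $u,u'$ of length $k$ with $\hat q_n(u)<1/4$ and $\hat q_n(u')>3/4$. A chain $P_\theta$ of order exactly $k$ is recognized if every word of length $\ell_k$ is a suffix of states $u,u'$ with $\theta(u)<1/4$ and $\theta(u')>3/4$. The left side of (\ref{ell}) bounds the volume on which this fails.

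If $g_Q$ is almost surely continuous, then (\ref{flat}) holds for some $v$ with $J$ of length $1/4$. If in addition $Q$ is not Markov, then eventually $\ell_{\chi_n}\ge|v|$ and the answer is NO. Lemma~\ref{Lscheme} supplies the scheme.

\bigskip\noindent
{\bf Necessity in Theorem~\ref{T3}.} Lemma~\ref{Ldiag} gives no control over the continuity of the limit. We replace its nested neighbourhoods by nested constraints on the conditional probability.

A {\it band} $B$ assigns to each past $x$ a closed interval $B(x)\subset(0,1)$ of length $|B(x)|>0$, depending only on the last $r$ letters of $x$ for some $r$. Put
$$
\cost(B)=2^{-r}\sum_{|u|=r}\ln\frac1{|B(u)|},\qquad
K(B)=\{Q\in\mathcal S:\ g_Q\in B\mbox{ almost surely}\}.
$$
The cost does not change if $r$ is increased. By martingale convergence, $Q\in K(B)$ if and only if $Q(u1)\in Q(u)B(u)$ for all words $u$ with $|u|\ge r$. So $K(B)$ is compact and convex. For $k\ge r$,
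\begin{equation}\label{box}
\vol\{\theta\in\Theta_k:\ P_\theta\in K(B)\}=\exp(-2^k\cost(B)).
\end{equation}
Any chain other than the fair coin can be pinned down at an arbitrarily small extra cost.

\begin{lemma}\label{Lband}
Let $P=P_\theta\in K(B)$ be different from the fair coin, let $V$ be an open neighbourhood of $P$, and let $\delta>0$. There is a band $B'\subseteq B$ such that $\cost(B')<\cost(B)+\delta$, $P\in K(B')\subseteq V$, and $Q(|B'|\le\delta)>1-\delta$ for every $Q\in K(B')$.
\end{lemma}

\pf Choose a word $v$ with $P(v)\ne2^{-|v|}$. Let $T_m$ be the set of words of length $m$ in which the relative frequency of $v$ is closer to $P(v)$ than to $2^{-|v|}$. Under $P$, almost surely $X_1^m\in T_m$ for all large $m$. On the other hand $2^{-m}|T_m|$ decays exponentially. This follows from Hoeffding's inequality for the fair coin, applied to each residue class of positions modulo $|v|$.

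Take $\ell$ so large that $B$ and $\theta$ depend only on the last $\ell$ letters and
$$
2^{-\ell}\le\delta,\qquad P(T_\ell)>1-\delta,\qquad
\sum_{j\ge\ell}j2^{-j}|T_j|<\delta .
$$
For $m\ge\ell$ and a past $x$, let $j$ be the largest index in $[\ell,m]$ such that the last $j$ letters of $x$ form a word of $T_j$. Put $j=0$ if there is none. Let $B_m(x)$ be the image of $B(x)$ under the contraction with ratio $2^{-j}$ about its point $\theta(x)$. The bands $B_m$ decrease with $m$, each $K(B_m)$ contains $P$, and $\cost(B_m)<\cost(B)+\delta$.

We claim that the compact convex set $K=\bigcap_mK(B_m)$ consists of $P$ alone. Let $Q\in K$ be ergodic. Since $g_Q\in B$, all words have positive $Q$-probability. For $u\in T_m$ with $m\ge\ell$ we have $|Q(1|u)-P(1|u)|\le2^{-m}$. The transition probabilities of $P$ are bounded away from zero. Therefore the product
$$
\frac{Q(X_1^n)}{P(X_1^n)}=\prod_{m=0}^{n-1}\frac{Q(X_{m+1}|X_1^m)}{P(X_{m+1}|X_1^m)}
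$$
converges $P$-almost surely to a positive limit. This limit is the density of the absolutely continuous part of the $Q$-law of $X_1^\infty$ with respect to its $P$-law. Distinct ergodic laws are mutually singular, so $Q=P$.

Next let $Q\in K$ have an invariant event $A$ with $0<Q(A)<1$. Up to a null set, $A$ is measurable with respect to the past. Hence $Q(\cdot|A)$ and $Q(\cdot|A^c)$ are stationary laws with conditional probability $g_Q$, and both lie in $K$. So every extreme point of $K$ is ergodic, and the Krein--Milman theorem proves the claim.

By compactness, for large $m$ the set $K(B_m)$ is contained in the open set $V\cap\{Q:Q(T_\ell)>1-\delta\}$. On the pasts ending in a word of $T_\ell$ we have $|B_m|\le2^{-\ell}\le\delta$. Take $B'=B_m$. \eop

Suppose now that a scheme is consistent for Markov chains and satisfies (\ref{att}) with $\limsup2^{-k}a_k>0$. Choose $0<c<1/10$ such that $a_k>c2^k$ for infinitely many $k$. By (\ref{box}), if $\cost(B)<c$ then $K(B)$ contains served chains $P_\theta$ with $\theta\in\Theta_k$ for arbitrarily large $k$.

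We construct bands $B_0\supseteq B_1\supseteq\dots$, all of cost less than $c$. Let $B_0$ be a constant interval of length greater than $e^{-c}$. Given $B_{j-1}$, choose a served chain $P_\theta\in K(B_{j-1})$, with $\theta\in\Theta_k$ and $k$ so large that $B_{j-1}$ depends only on the last $k$ letters.

Some state $v$ has $|B_{j-1}(v)|>e^{-c}>0.9$. One endpoint $y$ of this interval satisfies $|y-\theta(v)|>1/3$. For large $m$, the chain $P^{(m)}$ of Lemma~\ref{Lplant} lies in $K(B_{j-1})\cap\mathcal U_j$. It is not the fair coin, since both $y$ and $\theta(v)$ occur among its transition probabilities. Apply Lemma~\ref{Lband} to it, with $V=\mathcal U_j$ and $\delta<\min(1/j,\,c-\cost(B_{j-1}))$. We obtain a band $B_j\subseteq B_{j-1}$ of cost less than $c$ such that $K(B_j)$ is a nonempty subset of $\mathcal U_j$ and
\begin{equation}\label{thin}
Q(|B_j|\le1/j)>1-1/j\qquad\mbox{for all }Q\in K(B_j).
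\end{equation}

By compactness there is a $Q\in\bigcap_jK(B_j)$. It lies in every $\mathcal U_j$. So it is ergodic, and under it the error of the scheme almost surely exceeds $1/4$ infinitely often.

It remains to check continuity. Let $\Gamma$ be the set of pasts $x$ such that $g_Q(x)\in B_j(x)$ for all $j$ and $|B_j(x)|\to0$. The lengths decrease with $j$, so (\ref{thin}) gives $Q(\Gamma)=1$. If $x\in\Gamma$ and $j$ is fixed, every $x'\in\Gamma$ close enough to $x$ has $B_j(x')=B_j(x)$, and then $|g_Q(x')-g_Q(x)|\le|B_j(x)|$. Thus the restriction of $g_Q$ to $\Gamma$ is continuous. This proves Theorem~\ref{T3}.

\begin{thebibliography}{99}

\bibitem{Bailey} D. H. Bailey, {\it Sequential Schemes for Classifying and Predicting Ergodic Processes}, Ph.D. thesis, Stanford University, 1976.

\bibitem{BCS} C. Bordenave, P. Caputo and J. Salez, Cutoff at the ``entropic time'' for sparse Markov chains, {\it Probab. Theory Related Fields} 173 (2019), 261--292.

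\bibitem{Cover73} T. M. Cover, On determining the irrationality of the mean of a random variable, {\it Ann. Statist.} 1 (1973), 862--871.

\bibitem{Cover75} T. M. Cover, Open problems in information theory, in {\it 1975 IEEE Joint Workshop on Information Theory}, IEEE Press, New York, 1975, 35--36.

\bibitem{EKW} A. Eizenberg, Y. Kifer and B. Weiss, Large deviations for $\mathbb Z^d$-actions, {\it Comm. Math. Phys.} 164 (1994), 433--454.

\bibitem{Morvai} G. Morvai, Guessing the output of a stationary binary time series, in {\it Foundations of Statistical Inference}, Physica, Heidelberg, 2003, 207--215.

\bibitem{MWlim} G. Morvai and B. Weiss, Limitations on intermittent forecasting, {\it Statist. Probab. Lett.} 72 (2005), 285--290.

\bibitem{MWclass} G. Morvai and B. Weiss, On classifying processes, {\it Bernoulli} 11 (2005), 523--532.

\bibitem{MWorder} G. Morvai and B. Weiss, Order estimation of Markov chains, {\it IEEE Trans. Inform. Theory} 51 (2005), 1496--1497.

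\bibitem{MWmem} G. Morvai and B. Weiss, On estimating the memory for finitarily Markovian processes, {\it Ann. Inst. H. Poincar\'e Probab. Statist.} 43 (2007), 15--30.

\bibitem{OW} D. S. Ornstein and B. Weiss, Entropy and data compression schemes, {\it IEEE Trans. Inform. Theory} 39 (1993), 78--83.

\bibitem{Parry} W. Parry, Intrinsic Markov chains, {\it Trans. Amer. Math. Soc.} 112 (1964), 55--66.

\bibitem{Par} K. R. Parthasarathy, On the category of ergodic measures, {\it Illinois J. Math.} 5 (1961), 648--656.

\bibitem{BRyabko} B. Ya. Ryabko, Prediction of random sequences and universal coding, {\it Problems Inform. Transmission} 24 (1988), 87--96.

\bibitem{DRyabko} D. Ryabko, {\it Asymptotic Nonparametric Statistical Analysis of Stationary Time Series}, Springer, 2019; arXiv:1904.00173.

\bibitem{ST} C. Sabot and L. Tournier, Random walks in Dirichlet environment: an overview, {\it Ann. Fac. Sci. Toulouse Math.} 26 (2017), 463--509.

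\end{thebibliography}

\end{document}
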